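\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\VCD}{\mathrm{VCD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\SMN}{\mathrm{SMN}}
\newcommand{\AMN}{\mathrm{AMN}}
\newcommand{\STD}{\mathrm{STD}_{min}}
\newcommand{\sm}{\setminus}
\newcommand{\seq}{\subseteq}
\newcommand{\cF}{{\mathcal F}}

\title{A Sauer-Type Lemma for Subset Teaching \\ That Is Exact on Large Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how many concepts a class over $n$ points can have if its subset
teaching parameter $\STD$ is at most $d<n$. A topological argument gives the
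bound $\sum_{i=0}^{d}(-1)^{d-i}2^i\binom{n}{i}$. For all sufficiently large
$n$ and all $d<n$, we construct a class showing that the maximum is exactly
the smaller of this sum and $2^n-1$. For large $n$, the construction also
yields the exact value of $\STD$ for almost all concept classes, and for the
powerset with one concept removed.
\end{abstract}

\section{Introduction} \label{sec:introduction}

A teacher for a concept class $C$ presents each concept by a small set of
labeled examples. A model of teaching specifies which assignments of such sets
to concepts are permitted. Simon and Telle~\cite{ST2025} arranged the costs of
several models in a hierarchy, one branch of which reads
\[
\SMN(C) \le \AMN(C) \le \STD(C) \le \min\{\VCD(C),\RTD(C)\} \enspace .
\]
Many of their comparisons rest on a counting question: how large can a class
over $n$ points be if a given parameter is at most $d$? For $\VCD$, the answer
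is Sauer's Lemma~\cite{S1972,Sh1972}, and $\RTD$ has the same
answer~\cite{SSYZ2014}. For $\SMN$ and $\AMN$, one counts labeled samples. We
settle the question for the remaining parameter of this branch on all
sufficiently large domains. Set
\[
\Psi_d(n) := \sum_{i=0}^{d}(-1)^{d-i}\,2^i\binom{n}{i} \enspace .
\]
Our results are the following.
\begin{enumerate}
\item
For all $0 \le d<n$, a class $C$ over $n$ points with $|C|>\Psi_d(n)$ has
$\STD(C)>d$.
\item
If $n$ is sufficiently large, then, for each $0 \le d<n$, the largest class
over $n$ points with $\STD \le d$ has exactly $\min\{\Psi_d(n),2^n-1\}$
concepts.
\item
For a fraction $1-o(1)$ of all classes $C$ over $n$ points, the lower bound is
the true value: $\STD(C)=\min\{d: \Psi_d(n) \ge |C|\}$. For large $n$, the same
holds for the powerset with one concept removed.
\end{enumerate}

The closest earlier work is that of Mansouri, Simon, Singla and
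Zilles~\cite{MSSZ2022}. They introduced $\STD$, placed it between $\AMN$ and
$\min\{\VCD,\RTD\}$, and showed that it equals $n$ on the powerset. For
$d \le 0.22n$, say, their results put the maximum class size between
$\sum_{i=0}^d\binom{n}{i}$ and $2^d\binom{n}{d}$. These bounds differ by a
factor of order $2^d$, and we know of no better ones in the literature.

We borrow three ideas from elsewhere. The rank argument behind the first result
is the usual one for weak saturation~\cite{K1985,BBMR2012}, and it can also be
read as a discrete Morse inequality~\cite{F1998}. Our construction starts from
the chains of Greene and Kleitman~\cite{GK1976}. It combines its pieces in the
manner of the cluster lemma of discrete Morse theory~\cite{J2008}. The rank
argument looks only at samples of the two sizes $d$ and $d+1$. Most of our work
goes into showing that the passage through all larger sizes can be made without
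losing a single concept, up to the limit of $2^n-1$.

\section{Preliminaries} \label{sec:preliminaries}

Throughout, $X$ is a set of $n$ points, and the \emph{powerset} $P_n$ consists
of all functions $c:X\to\{0,1\}$. We also view $P_n$ as the vertex set of the
hypercube, equipped with the Hamming distance. A \emph{concept class} is a
non-empty set $C \seq P_n$. A \emph{sample} is a set of examples
$(x,b) \in X\times\{0,1\}$ with pairwise distinct points $x$. These points form
its \emph{support}. The number of samples of size $i$ is
\[
s_i(n) := 2^i\binom{n}{i} \enspace .
\]
We identify a concept with a sample of size $n$, so that $c$ is
\emph{consistent} with $S$ iff $S \seq c$. A \emph{$C$-saturating matching} is
an injective mapping $M$ that assigns a sample $M(c) \seq c$ to each $c\in C$.
Its \emph{cost} is $\max_{c \in C}|M(c)|$. A family of samples is an
\emph{antichain} if none of its members is contained in another one. We use the
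following parameters, named as in~\cite{ST2025}.
\begin{description}
\item[SMN:]
$\SMN(C)$ is the least cost of a $C$-saturating matching~\cite{ST2024}.
\item[AMN:]
$\AMN(C)$ is the least cost of a $C$-saturating matching whose samples form an
antichain~\cite{MSSZ2022}.
\item[STD$_{min}$:]
A \emph{subset teaching sequence} for $C$ is a sequence $(M_i)_{i\ge0}$ of
$C$-saturating matchings such that, for all $i \ge 0$, all $c \in C$ and all
$c' \in C \sm \{c\}$,
\[
M_0(c)=c\ ,\quad M_{i+1}(c) \seq M_i(c)\ ,\quad M_{i+1}(c)\not\seq M_i(c')
\enspace .
\]
Such a sequence is eventually constant. $\STD(C)$ is the least cost of a
matching at which a subset teaching sequence for $C$
stabilizes~\cite{MSSZ2022}.
\end{description}
The VC-dimension $\VCD$ and the recursive teaching dimension $\RTD$ appear only
for comparison.

It is convenient to run a subset teaching sequence backwards. A \emph{move} on
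an antichain enlarges one of its samples by one example in such a way that the
result is again an antichain. This is the case iff the enlarged sample contains
no other member. A \emph{round} is a sequence of moves that enlarges each
member exactly once. We use the same words for antichains of unlabeled sets.

\begin{remark} \label{rem:moves}
$\STD(C) \le d$ iff there is an antichain $(M(c))_{c \in C}$ of samples of size
at most $d$ and a sequence of moves that turns each $M(c)$ into $c$.
\end{remark}

\begin{proof}
Given the moves, list the antichains in reverse order as $M_0,M_1,\ldots$ and
repeat the last one forever. Let $c \neq c'$. One of these concepts has the
same sample in $M_i$ and in $M_{i+1}$. Hence $M_{i+1}(c)\not\seq M_i(c')$
follows from the antichain property of $M_i$ or of $M_{i+1}$.

Conversely, let $(M_i)$ be a subset teaching sequence. Every family $M$ with
$M_{i+1}(c) \seq M(c) \seq M_i(c)$ for all $c$ is an antichain. So we can pass
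from $M_{i+1}$ to $M_i$ by moves.
\end{proof}

We write $\log$ for the binary logarithm and $H$ for the binary entropy
function. Recall that $2^{H(i/n)n}/(n+1) \le \binom{n}{i} \le 2^{H(i/n)n}$.
Four further standard tools will be needed.
\begin{description}
\item[Chernoff's bound:]
A sum of independent random variables with values in $[0,b]$ deviates from its
mean $\nu$ by more than $\delta\nu$, where $0<\delta\le1$, with probability at
most $2\exp(-\delta^2\nu/(3b))$.
\item[Local Lemma \cite{AS2016}:]
Consider finitely many events, each determined by some of a set of independent
random variables. Suppose that, for each event, the probabilities of the events
sharing a variable with it (itself included) sum to at most $1/4$. Then, with
positive probability, none of the events occurs.
\item[Hall's theorem:]
In a bipartite graph with one side $C$, a maximum matching has size
$|C|-\max_{A \seq C}(|A|-|\Gamma(A)|)$, where $\Gamma(A)$ is the neighborhood
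of $A$.
\item[Edge isoperimetry \cite{H1976}:]
At least $\min\{|A|,2^n-|A|\}$ edges of the hypercube leave a set $A \seq P_n$.
\end{description}

Section~\ref{sec:bound} proves the bound on the class size.
Sections~\ref{sec:growing}--\ref{sec:completing} present the construction that
attains it. In Section~\ref{sec:final}, we draw the conclusions and verify
Table~\ref{table:sizes}.

\begin{table}[hbt]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|}
\hline
$Y$ & largest $|C|$ with $Y(C) \le d$ & Reference \\
\hline\hline
$\SMN$ & $s_d+s_{d-1}+s_{d-2}+\ldots+s_0$ & Hall's theorem \\
\hline
$\AMN$ & $s_d$ & \cite{MSSZ2022}, Hall's theorem \\
\hline
$\STD$ & $s_d-s_{d-1}+s_{d-2}-\ldots\pm s_0$ & this paper \\
\hline
$\VCD$, $\RTD$ & $\binom{n}{d}+\binom{n}{d-1}+\ldots+\binom{n}{0}$ &
\cite{S1972,Sh1972,SSYZ2014} \\
\hline
\end{tabular}
\caption{Extremal class sizes for sufficiently large $n$ and $d \le 0.22n$,
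where $s_i=2^i\binom{n}{i}$.}
\label{table:sizes}
\end{center}
\end{table}

\section{Bounding the Class Size by an Alternating Sum} \label{sec:bound}

\begin{theorem} \label{th:bound}
Let $0 \le d<n$ and $C \seq P_n$. If $\STD(C) \le d$, then $|C| \le \Psi_d(n)$.
\end{theorem}

\begin{proof}
Let $V_i$ be the vector space over $\mathbb{F}_2$ whose basis consists of the
samples of size $i$. Let $\partial_i:V_i \to V_{i-1}$ map a sample to the sum
of its subsamples of size $i-1$, and let $\partial_0=0$. The samples are the
faces of the boundary of the $n$-dimensional cross-polytope, and the
$\partial_i$ form its augmented chain complex. This boundary is an
$(n-1)$-sphere, so its reduced homology vanishes below the top dimension. In
other words, $\ker\partial_i=\operatorname{im}\partial_{i+1}$ for $0 \le i<n$.
Thus $\operatorname{rank}\partial_{i+1}=s_i(n)-\operatorname{rank}\partial_i$
for these $i$, and induction gives
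$\operatorname{rank}\partial_{d+1}=\Psi_d(n)$.

Take a sequence of moves as in Remark~\ref{rem:moves}. For each concept,
exactly one move enlarges its sample from size $d$ to size $d+1$. List these
moves in chronological order as $S_1 \subset T_1$, $S_2 \subset T_2$, and so
on. Let $i<j$. When $T_i$ is created, the current sample of the $j$-th concept
is a subset of $S_j$, and it is not contained in $T_i$. Hence
$S_j \not\seq T_i$. So $S_j$ occurs in $\partial_{d+1}T_j$, but in no
$\partial_{d+1}T_i$ with $i<j$. The $|C|$ vectors $\partial_{d+1}T_j$ are
therefore linearly independent.
\end{proof}

\begin{example} \label{ex:powerset}
The binomial theorem gives $s_n(n)-\Psi_{n-1}(n)=(2-1)^n$, so that
$\Psi_{n-1}(n)=2^n-1$. Theorem~\ref{th:bound} thus recovers the equation
$\STD(P_n)=n$ from~\cite{MSSZ2022}.
\end{example}

Being a rank, $\Psi_i(n)$ lies between $0$ and $s_i(n)$ for $i<n$. Moreover,
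$\Psi_d(n)=s_d(n)-\Psi_{d-1}(n)$ and $s_{d-1}(n)/s_d(n)=d/(2(n-d+1))$ for
$d \ge 1$. It follows that
\begin{equation} \label{eq:psi}
s_d(n)/2 \le \Psi_d(n) \le s_d(n) \quad\mbox{for } 0 \le d \le n/2 \enspace .
\end{equation}

\section{Growing an Antichain of Extremal Size} \label{sec:growing}

We will show that the bound is attained inside every class of the following
kind, as far as the size of that class allows.

\begin{definition} \label{def:spread}
A class $C \subsetneq P_n$ is called \emph{well-spread} if the following hold:
\begin{description}
\item[(W1)]
Every element of $P_n$ is within distance $2$ of a concept in $C$.
\item[(W2)]
Every sample $S$ with $|S| \le n/4$ is consistent with
$(1\pm n^{-4})\,2^{-|S|}|C|$ concepts in $C$.
\end{description}
\end{definition}

\begin{theorem} \label{th:construction}
There is an $n_0$ such that the following holds for all $n \ge n_0$ and all
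$0 \le d<n$. Every well-spread class $C \subsetneq P_n$ has a subclass $C'$
with
\[
|C'|=\min\{\Psi_d(n),|C|\} \quad\mbox{and}\quad \STD(C') \le d \enspace .
\]
\end{theorem}

The proof has three steps. In this section, we grow $\Psi_d(n)$ samples of size
$d$ into a sparse and evenly distributed family, without reference to $C$. In
Section~\ref{sec:matching}, we match the grown samples with concepts. In
Section~\ref{sec:completing}, each matched sample is grown into its concept.

It suffices to treat $d \le 0.23n$. Indeed, $H(0.23)+0.23>1$
and~(\ref{eq:psi}) imply $\Psi_{\lfloor 0.23n\rfloor}(n)>2^n$ for large $n$. The
case $d=\lfloor 0.23n\rfloor$ therefore gives $\STD(C) \le 0.23n$. For larger
$d<n$, Theorem~\ref{th:bound} then yields $\Psi_d(n) \ge |C|$, and we can take
$C'=C$.

Until the end of Section~\ref{sec:completing}, we assume that $n$ is
sufficiently large and that $d \le 0.23n$. All asymptotic estimates are uniform
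in $d$ and $C$. We set
\[
t := \lfloor n/100 \rfloor\ ,\quad k := d+t \le 0.24n\ ,\quad
J := \lceil \log^2 n\rceil\ ,\quad \Lambda := 2^{-k}\Psi_d(n) \enspace .
\]
We split $X$ into a set $X_1$ of size $\lfloor n/2\rfloor$ and a set $X_2$ of
size $m:=\lceil n/2\rceil$. Accordingly, every sample has an
\emph{$X_1$-part} and an \emph{$X_2$-part}.

We begin with unlabeled sets. The mapping $U \mapsto U^+$ in the next proof is
a step along a Greene--Kleitman chain. A parity condition keeps the chains out
of each other's way.

\begin{lemma} \label{lem:boolean}
Let $j \ge 0$ and $j+t \le v/2$. There is a family of $\binom{v-1}{j}$ subsets
of $[v]=\{1,\ldots,v\}$, each of size $j$, on which $t$ consecutive rounds can
be performed.
\end{lemma}

\begin{proof}
For $U \seq [v]$, define
\[
h_U(i) := 2\,|U\cap[i]|-i \quad\mbox{and}\quad a(U) := \max_{0\le i\le v}h_U(i)
\ge 0 \enspace .
\]
Suppose that $|U|<v/2$. Then $h_U(v)<0$, so the last maximum of $h_U$ is at a
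position $x-1<v$, and $x \notin U$. Set $U^+ := U\cup\{x\}$. Adding $x$ raises
$h_U$ by $2$ from position $x$ on. Hence $a(U^+)=a(U)+1$, and the first maximum
of $h_{U^+}$ is at $x$. In particular, $U \mapsto U^+$ is injective.

Conversely, let $|W| \le v/2$ and $a(W) \ge 1$, and let $x$ be the position of
the first maximum of $h_W$. Then $x \in W$, and the last maximum of
$h_{W\sm\{x\}}$ is at $x-1$. Thus $W=(W\sm\{x\})^+$. For $1 \le i \le v/2$, we
therefore have a bijection between the $(i-1)$-sets with even $a$ and the
$i$-sets with odd $a$. The number $q_i$ of $i$-sets with even $a$ satisfies
$q_0=1$ and $q_i=\binom{v}{i}-q_{i-1}$, which gives $q_i=\binom{v-1}{i}$.

We start with all $j$-sets with even $a$. In each round, we replace every $U$
by $U^+$, in order of decreasing $\sum_{y\in U}y$. At the beginning of each
round, all members have the same size and the same parity of $a$. We claim that
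$U^+=U\cup\{x\}$ contains no other current member. By injectivity, it contains
none that was already enlarged in this round. Any other member inside $U^+$ has
the form $U'=U^+\sm\{y\}$ with $y \neq x$.
\begin{itemize}
\item
If $y>x$, then $h_{U'} \le h_{U^+}$, with equality at $x$. So $a(U')=a(U)+1$
has the wrong parity.
\item
If $y<x$, then $U'$ has a larger sum than $U$ and was enlarged before $U$.
\end{itemize}
Both cases are impossible, so every replacement is a move.
\end{proof}

A \emph{symmetry} of $X_i$ permutes the points of $X_i$ and flips the labels at
some of them. The symmetries act transitively on the samples over $X_i$ of any
given size. Choose a symmetry $g_B$ of $X_2$ for each sample $B$ over $X_1$
with $|B| \le d$. For each $D \seq X_2$ with $|B|+|D| \le d$, the
\emph{block $(B,D)$} consists of the samples
\begin{equation} \label{eq:block}
B \cup g_B\big((D\times\{1\}) \cup (U\times\{0\})\big) \enspace ,
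\end{equation}
where $U$ ranges over the family from Lemma~\ref{lem:boolean} with ground set
$X_2\sm D$ (in a fixed order) and $j=d-|B|-|D|$. The lemma applies because
$j+t \le k-|D| \le (m-|D|)/2$. All these samples have size $d$. Note that a
sample of the form~(\ref{eq:block}) determines $B$ and $D$, whatever
$U \seq X_2 \sm D$ may be.

\begin{lemma} \label{lem:blocks}
For every choice of the symmetries $g_B$, the union of the blocks consists of
$\Psi_d(n)$ samples, and $t$ consecutive rounds can be performed on it.
\end{lemma}

\begin{proof}
The number of samples is the coefficient of $z^d$ in the power series
\[
(1+2z)^{n-m}\sum_{D \seq X_2}z^{|D|}(1+z)^{m-|D|-1}=\frac{(1+2z)^n}{1+z}
\enspace ,
\]
and this coefficient is $\Psi_d(n)$.

In each round, we process the blocks in lexicographic order of $(|B|,|D|)$.
Within a block, we enlarge the sets $U$ as in Lemma~\ref{lem:boolean}. Suppose
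that a newly enlarged sample of block $(B,D)$ contains a current sample of a
different block $(B',D')$. Then $B' \subsetneq B$, or $B'=B$ and
$D' \subsetneq D$. So $(B',D')$ has already been processed in this round. The
two samples then have the same size and must be equal. This is impossible
because a sample determines its block.
\end{proof}

Let $\cF$ be the family of $\Psi_d(n)$ samples of size $k$ that results from
these $t$ rounds. Let $\cF_B$ consist of its members with $X_1$-part $B$. We
say that $B$ is \emph{near} a sample $S$ of size $k$ if $|S\sm S'| \le J$ for
some $S' \in \cF_B$.

\begin{lemma} \label{lem:random}
The symmetries $g_B$ can be chosen such that the following hold:
\begin{enumerate}
\item
For each sample $S$ of size $k$, fewer than $200$ samples $B$ are near $S$.
\item
If $d \ge 0.15n$, then each $c\in P_n$ is consistent with $(1\pm n^{-4})\Lambda$
members of $\cF$. Moreover, for each $Z \seq X$ with $|Z| \le 7$, at least
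$2^{-8}\Lambda$ of these members have a support disjoint from $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the $g_B$ independently and uniformly at random. We show that each
assertion holds with probability $1-o(1)$.

Fix a sample $S'$ of size $k$ whose $X_1$-part $B$ satisfies
$j:=d-|B| \ge 0$. The $X_2$-parts of the members of $\cF_B$ are the images
under $g_B$ of at most $s_j(m)$ fixed samples of size $j+t$. Since
$j+t \le m/2$, transitivity gives
\[
\Pr[S' \in \cF] \le s_j(m)/s_{j+t}(m) \le 2^{-t} \enspace .
\]
These events are independent for samples with pairwise distinct $X_1$-parts.
For a fixed $S$, there are $n^{O(J)}=2^{o(n)}$ samples $S'$ of size $k$ with
$|S\sm S'| \le J$. So the probability that $200$ samples $B$ are near $S$ is at
most $(2^{o(n)-t})^{200}=2^{-2n+o(n)}$. A union bound over the at most $3^n$
choices of $S$ proves the first assertion.

Now let $d \ge 0.15n$. By~(\ref{eq:psi}) and $H(0.15)>0.609$, we have
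$\Lambda \ge 2^{-t-1}\binom{n}{d} \ge 2^{0.59n}$. Fix $c$ and $Z$, and let $\xi$
count the members of $\cF$ that are consistent with $c$ and have a support
disjoint from $Z$. The family to which $g_B$ is applied depends only on $|B|$.
Hence the distribution of $\cF$ is invariant under the symmetries of $X_1$ and
of $X_2$, and we may compute $\mathbb{E}\xi$ after applying a further uniformly
random symmetry to each of the two halves.

Under these symmetries, the support of any fixed sample of size $k$ avoids $Z$
with probability at least $2^{-7}$, because $k \le (|X_i|-6)/2$ for $i=1,2$.
Given the support, the labels agree with $c$ with probability $2^{-k}$. Thus
$\mathbb{E}\xi \ge 2^{-7}\Lambda$, and $\mathbb{E}\xi=\Lambda$ if $Z$ is empty.
The families $\cF_B$ contribute to $\xi$ independently, and each contributes at
most $2^m$. By Chernoff's bound, $\xi=(1\pm n^{-4})\mathbb{E}\xi$ except with
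probability $\exp(-2^{\Omega(n)})$. A union bound over $c$ and $Z$ proves the
second assertion.
\end{proof}

\noindent
From now on, $\cF$ is fixed as in Lemma~\ref{lem:random}.

\section{Matching the Samples with Concepts} \label{sec:matching}

Let $C$ be well-spread and fix some $c_* \in P_n \sm C$. A ball of radius $2$
has at most $n^2$ elements, so (W1) implies $|C| \ge 2^n/n^2$.

For the concepts close to $c_*$, we will fix in advance which point is added
last to their samples. These points come from a sparse subgraph of the
hypercube. A \emph{square} is a two-dimensional subcube. Every edge lies in
$n-1$ squares, and two distinct edges lie in at most one common square.

\begin{lemma} \label{lem:graph}
The hypercube has a spanning subgraph $G$ such that the following hold for
every edge $f$ of the hypercube:
\begin{enumerate}
\item
At most $4n^{0.9}$ edges of $G$ other than $f$ lie in a common square with $f$.
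\item
Some square through $f$ has its three other edges in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Include each edge independently with probability $n^{-0.1}$. For a fixed $f$,
the first condition fails with probability $\exp(-\Omega(n^{0.9}))$ by
Chernoff's bound. The second fails with probability $(1-n^{-0.3})^{n-1}$. Each
of these events shares a variable with $O(n^2)$ others, so the Local Lemma
applies.
\end{proof}

Let $K$ be the set of vertices that can be reached from $c_*$ by a path in $G$
that stays within distance $0.3n+1$ of $c_*$. By the second condition, $K$
contains every vertex within distance $0.3n$ of $c_*$: take a shortest path in
the hypercube and replace each of its edges by three edges of $G$. Fix a
spanning tree of $G[K]$ with root $c_*$. For $c \in C\cap K$, let $e(c)$ be the
point at which $c$ differs from its parent.

We call a pair $(S,c) \in \cF\times C$ \emph{admissible} if $S \seq c$ and, in
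case $c \in K$, the point $e(c)$ is not in the support of $S$.

\begin{lemma} \label{lem:matching}
The bipartite graph of admissible pairs has a matching of size
$\min\{\Psi_d(n),|C|\}$.
\end{lemma}

\begin{proof}
Fix $S\in\cF$. At least $0.76n$ points lie outside its support. By Chernoff's
bound, only a fraction $2^{-\Omega(n)}$ of the $2^{n-k}$ elements of $P_n$
consistent with $S$ lie within distance $0.3n+1$ of $c_*$. Together with (W2)
and $|C| \ge 2^n/n^2$, this gives
\begin{equation} \label{eq:rows}
\begin{aligned}
|\{c \in C\cap K: S \seq c\}| &\le 2^{-\Omega(n)}\cdot 2^{-k}|C| \enspace , \\
|\{c \in C\sm K: S \seq c\}| &= (1\pm O(n^{-4}))\cdot 2^{-k}|C| \enspace .
\end{aligned}
\end{equation}

If $d<0.15n$, then $|\cF| \le s_d(n) \le 2^{0.76n}$, whereas every $S \in \cF$
has at least $2^{0.84n-o(n)}$ neighbors. So all of $\cF$ can be matched
greedily.

Assume now that $d \ge 0.15n$, and set $\mu := |\cF|/|C|$. We will show that
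\begin{equation} \label{eq:hall}
|\Gamma(A)| \ge \mu|A| \quad\mbox{for all } A \seq C \enspace .
\end{equation}
Hall's theorem then yields a matching of size $\min\{\mu,1\}\cdot|C|$, as
required.

By Lemma~\ref{lem:random}, we have $\deg(c)=(1\pm n^{-4})\Lambda$ for
$c \in C\sm K$, and $2^{-8}\Lambda \le \deg(c) \le 2\Lambda$ for all $c \in C$.
Give each admissible pair $(S,c)$ the weight $1/\deg(c)$. By~(\ref{eq:rows}),
the total weight at each $S$ is $(1\pm O(n^{-4}))/\mu$. Rescale the weights at
each $S$ so that they sum to exactly $1$. The new weights satisfy
\[
w(S,c) = (1\pm O(n^{-4}))\cdot\frac{\mu}{\deg(c)} \enspace .
\]
Fix $A \seq C$ and set $a := \min\{|A|,|C\sm A|\}$. Let $A'$ be the set of
concepts in $C\sm A$ that are within distance $5$ of a concept in $A$.
\begin{description}
\item[Claim 1:]
The total weight at $A$ is at least $\mu|A|-O(n^{-4})\mu a$.
\item[Proof of Claim 1:]
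The weight at each concept deviates from $\mu$ by $O(n^{-4})\mu$. The
deviations sum to zero over $C$, because the total weight is $|\cF|=\mu|C|$. So
their sum over $A$ can be estimated on the smaller of the sets $A$ and
$C\sm A$.
\item[Claim 2:]
$|A'| \ge a/n^3$.
\item[Proof of Claim 2:]
Let $\varphi:P_n\to C$ map each vertex to a nearest concept of $C$. Both
$\varphi^{-1}(A)$ and its complement have at least $a$ elements. Hence there
are at least $a$ edges $\{u,u'\}$ with $\varphi(u) \in A$ and
$\varphi(u') \notin A$. For each of them, (W1) implies $\varphi(u') \in A'$. A
fixed concept arises in this way from at most $n^2$ vertices $u'$, and thus
from at most $n^3$ edges.
\item[Claim 3:]
Each $c' \in A'$ receives weight at least $2^{-10}\mu$ from $\Gamma(A)$.
\item[Proof of Claim 3:]
Choose $c\in A$ within distance $5$ of $c'$. Let $Z$ consist of the points
where $c$ and $c'$ differ, together with those of $e(c),e(c')$ that have been
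defined. Then $|Z| \le 7$. By Lemma~\ref{lem:random}, at least $2^{-8}\Lambda$
samples are admissible for both concepts. Each of them gives weight at least
$\mu/(4\Lambda)$ to $c'$.
\end{description}
The total weight at $\Gamma(A)$ equals $|\Gamma(A)|$. The three claims
therefore give
\[
|\Gamma(A)| \ge \mu|A|+\mu a\left(2^{-10}n^{-3}-O(n^{-4})\right) \ge \mu|A|
\enspace ,
\]
which is~(\ref{eq:hall}).
\end{proof}

\section{Completing the Samples} \label{sec:completing}

Fix a matching as in Lemma~\ref{lem:matching}. Let $C'$ be the set of matched
concepts, and let $S(c)\in\cF$ be the partner of $c \in C'$.

\begin{lemma} \label{lem:completing}
There is a sequence of moves on the antichain $(S(c))_{c \in C'}$ that turns
each $S(c)$ into $c$.
\end{lemma}

\begin{proof}
Let $c\in C'$, and let $B$ be the $X_1$-part of $S(c)$. For each
$B' \not\seq B$ that is near $S(c)$, pick an example in $B'\sm B$ and call its
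point \emph{banned for $c$}. By Lemma~\ref{lem:random}, fewer than $200$ points
are banned for $c$. Independently for each $c \in C'$, we order the points
outside the support of $S(c)$ at random, as follows.
\begin{enumerate}
\item
The last point is $e(c)$. For $c \in K$, it has been defined already. For
$c\notin K$, we choose it uniformly among the points outside the support at
which $c$ differs from $c_*$. There are at least $0.06n$ such points.
\item
The first two points are drawn uniformly, without replacement, from the
remaining points of $X_1$ that are not banned for $c$. There are at least $n/4$
such points.
\item
All other points are placed in between, in uniformly random order.
\end{enumerate}
For $k \le \ell \le n$, let $S_\ell(c) \seq c$ be the sample obtained from
$S(c)$ by adding the first $\ell-k$ points. Set $N := n-k-1 \ge 0.76n-1$. Given
$e(c)$, every ordering of the other $N$ points has probability $O(1/N!)$. Hence,
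for each sample $R$ and each $k \le \ell \le n-1$,
\begin{equation} \label{eq:spread}
\Pr[S_\ell(c)=R \mid e(c)] \le \frac{O(1)}{\binom{N}{\ell-k}}
= \frac{O(1)}{\binom{N}{n-1-\ell}} \enspace .
\end{equation}

We say that $c$ \emph{points to} the vertex obtained from $c$ by flipping the
label of $e(c)$. Outside $K$, a pointer decreases the distance to $c_*$. Inside
$K$, it stays in $K$ and follows the tree. So the pointers never form a
directed cycle.

For distinct $c,c'\in C'$ and $k \le \ell \le n-2$, let $E_\ell(c',c)$ be the
event that $S_\ell(c') \seq S_{\ell+1}(c)$. Suppose that none of these events
occurs. Then, for $\ell=k,\ldots,n-2$, replacing the samples $S_\ell(c)$ by
$S_{\ell+1}(c)$ in any order is a round. As for the last round, $c$ contains
$S_{n-1}(c')$ with $c' \neq c$ only if $c'$ points to $c$. So it suffices to
complete each concept after all concepts that point to it.

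It remains to show that all the events can be avoided. Fix $c \in C'$ and set
\[
\sigma_\ell := \sum_{c' \in C' \sm\{c\}}
\big(\Pr[E_\ell(c',c)]+\Pr[E_\ell(c,c')]\big) \enspace .
\]
\begin{description}
\item[Claim 1:]
$\sum_{k\le\ell<n/2}\sigma_\ell=O(1/n)$.
\item[Proof of Claim 1:]
Write $i=\ell-k$. Let $\Delta_i$ be the maximum, over all samples $T$ of size
$\ell+1$, of the number of $c' \in C'$ for which $S_\ell(c') \seq T$ has positive
probability. Condition on the ordering for $c$. The event $E_\ell(c',c)$ is then
possible for at most $\Delta_i$ concepts $c'$, and it leaves at most $i+1$
values for $S_\ell(c')$. The event $E_\ell(c,c')$ leaves at most $2n$ values for
$S_{\ell+1}(c')$, each of which is possible for at most $\Delta_i$ concepts.
Since $N-i \ge n/2-1$, we obtain from~(\ref{eq:spread}) that
\begin{equation} \label{eq:sigma}
\sigma_\ell \le O(\Delta_i)\left(\frac{i+1}{\binom{N}{i}}
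+\frac{n}{\binom{N}{i+1}}\right)
= O\left(\frac{(i+1)\Delta_i}{\binom{N}{i}}\right) \enspace .
\end{equation}
Note also that $\ell+1 \le 2N/3$, so that
$\binom{\ell+1}{r} \le (2/3)^r\binom{N}{r}$ for all $r$. We distinguish three
cases.
\begin{itemize}
\item
Let $i \le 1$. Then $S_{\ell+1}(c)$ arises from $S(c)$ by adding at most two
examples, whose points lie in $X_1$ and are not banned. Suppose that it
contains $S(c')$. The $X_1$-part of $S(c')$ is then near $S(c)$, and the ban
forces it to be contained in $S(c)$. The $X_2$-part of $S(c')$ is contained in
$S(c)$ as well. Hence $S(c')=S(c)$ and $c'=c$. As this holds for every
$c \in C'$, we get $\sigma_\ell=0$.
\item
Let $2 \le i<J$, and fix $T$ of size $\ell+1$ and a subsample $S \seq T$ of size
$k$. Every member $S'\seq T$ of $\cF$ has $|S\sm S'| \le i+1 \le J$. So these
members have fewer than $200$ different $X_1$-parts. If $S_\ell(c') \seq T$,
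then $T\sm S(c')$ contains at least two examples over $X_1$. It thus contains
at most $i-1$ examples over $X_2$, and their number is determined by the
$X_1$-part of $S(c')$. Since $J \le k/2$, it follows that
$\Delta_i \le 200\binom{\ell+1}{i-1}$. Now~(\ref{eq:sigma}) and
$\binom{N}{i}=\binom{N}{i-1}\frac{N-i+1}{i}$ give
$\sigma_\ell=O(i^2(2/3)^i/n)$.
\item
Let $i \ge J$. The samples $S(c')$ are distinct, so
$\Delta_i \le \binom{\ell+1}{i+1} \le \frac{n}{i+1}\binom{\ell+1}{i}$.
Now~(\ref{eq:sigma}) gives $\sigma_\ell=O(n(2/3)^i)$.
\end{itemize}
Summing over $i$ proves the claim.
\item[Claim 2:]
$\sum_{n/2\le\ell\le n-3}\sigma_\ell=O(1/n)$.
\item[Proof of Claim 2:]
Write $j=n-\ell$ and condition on the ordering for $c$. The event
$E_\ell(c',c)$ leaves at most $n$ values for $S_\ell(c')$, each consistent with
at most $2^j$ concepts. The event $E_\ell(c,c')$ leaves $2j$ values for
$S_{\ell+1}(c')$, each consistent with at most $2^{j-1}$ concepts.
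By~(\ref{eq:spread}),
\[
\sigma_\ell = O\left(\frac{n2^j}{\binom{N}{j-1}}
+\frac{j2^j}{\binom{N}{j-2}}\right)
= O\left(\frac{n2^j}{\binom{N}{j-1}}\right) \enspace .
\]
For $3\le j\le n/4$, we have $\binom{N}{j-1} \ge (N/j)^{j-1} \ge (N/j)^2\,3^{j-3}$,
so that $\sigma_\ell=O(j^2(2/3)^j/n)$. For $n/4<j\le n/2$, we have
$\binom{N}{j-1} \ge 2^{(3/4)H(1/3)n-o(n)} \ge 2^{0.6n}$, so that
$\sigma_\ell=2^{-\Omega(n)}$. The claim follows.
\item[Claim 3:]
$\sigma_{n-2}=O(n^{-0.1})$.
\item[Proof of Claim 3:]
The vertices consistent with $S_{n-1}(c)$ form the edge $f(c)$ along which $c$
points. Those consistent with $S_{n-2}(c)$ form a square through $f(c)$. Since
the pointers form no cycle, different concepts have different edges. Each of
the events $E_{n-2}(c',c)$ and $E_{n-2}(c,c')$ requires that $f(c)$ and $f(c')$
lie in a common square, and that one of the two concepts selects this unique
square. Given $e(c)$ and $e(c')$, the latter has probability $O(1/n)$
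by~(\ref{eq:spread}).

Given $e(c)$, we now bound the expected number of $c' \neq c$ for which $f(c')$
lies in a common square with $f(c)$. By Lemma~\ref{lem:graph}, at most
$4n^{0.9}$ such concepts belong to $K$. The other endpoint of $f(c)$ contributes
at most $1$. The squares through $f(c)$ have $2(n-1)$ further vertices. For each
of them, only two values of $e(c')$ are suitable, and these have probability
$O(1/n)$ if $c' \notin K$. The expected number is therefore $O(n^{0.9})$, which
proves the claim.
\end{description}
We have shown that the events involving any fixed concept have total
probability $o(1)$. Each event is determined by the orderings for two concepts.
By the Local Lemma, the orderings can be chosen such that no event occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:construction}]
By Lemma~\ref{lem:matching}, we have $|C'|=\min\{\Psi_d(n),|C|\}$. Assign to
each $c\in C'$ the sample of size $d$ from which $S(c)$ was grown. These samples
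form an antichain. Discarding members of an antichain does not invalidate moves
on the other members. So the moves from Lemma~\ref{lem:blocks} turn these samples
into the samples $S(c)$, and the moves from Lemma~\ref{lem:completing} turn each
$S(c)$ into $c$. Remark~\ref{rem:moves} yields $\STD(C') \le d$.
\end{proof}

\section{A Final Look at the Extremal Class Sizes} \label{sec:final}

\begin{example} \label{ex:spread}
The following classes are well-spread for all sufficiently large $n$.
\begin{enumerate}
\item
The powerset with one concept removed. Here (W1) is clear, and a sample $S$ is
consistent with $2^{n-|S|}$ or $2^{n-|S|}-1$ concepts.
\item
The class of all concepts with an even number of ones. Again (W1) is clear, and
(W2) holds with no error term.
\item
A fraction $1-o(1)$ of all classes over $n$ points. To see this, include each
concept independently with probability $1/2$. Then $C \neq P_n$ with probability
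$1-o(1)$. Condition (W1) fails with probability at most
$2^n \cdot 2^{-\binom{n}{2}}$. Each count in (W2), including $|C|$ itself, has
mean $2^{n-|S|-1} \ge 2^{3n/4-1}$. By Chernoff's bound and a union bound over at
most $3^n$ samples, all counts are within a factor $1 \pm n^{-5}$ of their means
with probability $1-o(1)$. This implies (W2).
\end{enumerate}
\end{example}

\begin{theorem} \label{th:sauer}
For all sufficiently large $n$ and all $0\le d<n$,
\[
\max\{|C|: C \seq P_n,\ \STD(C)\le d\}
= \min\left\{\sum_{i=0}^{d}(-1)^{d-i}\,2^i\binom{n}{i}\ ,\ 2^n-1\right\}
\enspace .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{th:bound} and Example~\ref{ex:powerset} give the upper bound. For
the lower bound, apply Theorem~\ref{th:construction} to the powerset with one
concept removed.
\end{proof}

\begin{corollary} \label{cor:exact}
For all sufficiently large $n$, every well-spread class $C \subsetneq P_n$
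satisfies
\[
\STD(C)=\min\{d: \Psi_d(n) \ge |C|\} \enspace ,
\]
and this number lies between $0.22n$ and $0.23n$. In particular, this holds for
the classes in Example~\ref{ex:spread}.
\end{corollary}

\begin{proof}
The minimum is less than $n$ by Example~\ref{ex:powerset}. The equation now
follows from Theorems~\ref{th:bound} and~\ref{th:construction}. The numerical
bounds follow from~(\ref{eq:psi}), from $2^n/n^2 \le |C|<2^n$, and from
$H(0.22)+0.22<1<H(0.23)+0.23$.
\end{proof}

It remains to verify Table~\ref{table:sizes}. Let $n$ be large and
$d \le 0.22n$, so that $\sum_{i=0}^{d}s_i(n)<2^n$.
\begin{description}
\item[SMN and AMN:]
Let each sample of size at most $d$ distribute weight $1$ evenly over the
elements of $P_n$ consistent with it. By symmetry, each element receives weight
$2^{-n}\sum_{i=0}^{d}s_i(n)<1$. By Hall's theorem, all these samples can be
matched with distinct concepts. The matched concepts form a largest class with
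$\SMN \le d$. Those matched with samples of size exactly $d$ form a class of size
$s_d(n)$ with $\AMN \le d$. No antichain of samples of size at most $d$ is
larger~\cite{MSSZ2022}.
\item[STD$_{min}$:]
This is Theorem~\ref{th:sauer}.
\item[VCD and RTD:]
The upper bounds are from~\cite{S1972,Sh1972,SSYZ2014}. Both are attained by the
class of concepts with at most $d$ ones.
\end{description}
By~(\ref{eq:psi}), the entry for $\STD$ is at least half of the entry for
$\AMN$. Since $\sum_{i=0}^d\binom{n}{i} \le 2\binom{n}{d}$ in this range, it is
at least $2^{d-2}$ times the entry for $\VCD$ and $\RTD$.

\paragraph{Open Problem.}

Theorem~\ref{th:bound} holds for all $n$, but our construction needs $n$ to be
large, and we have not computed the threshold. Does Theorem~\ref{th:sauer} hold
for all $n$? A natural test case is $n=5$ and $d=2$, where
$\Psi_2(5)=31=2^5-1$.

\end{document}
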